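# Optimism in Reinforcement Learning and the Variance of the Optimal Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regret minimization in communicating Markov decision processes (MDPs) with $S$ states, $A$ actions and diameter $D$. For their KL-UCRL algorithm, Filippi, Cappé and Garivier (2010) proved a bound of order $DS\sqrt{AT\log(\log T/\delta)}$. Later work reached $\sqrt{DSAT}$ up to logarithms, and then replaced $DT$ by the variance accumulated along the learner's trajectory. We show that only the variance of one optimal policy has to be paid for. Given $D$ and a bound $\sigma^2\le 2D$ on that variance, an algorithm that is both optimistic and risk-averse has regret $O(\sigma\sqrt{SAT\log(1/\delta)})$, plus a term polylogarithmic in $T$. This rate is optimal up to a universal constant, and no algorithm with a worst-case optimal guarantee attains it when $\sigma^2\ll D$. We also modify the radii of KL-UCRL so that, at high confidence levels, its regret is minimax optimal up to a universal constant at every horizon.

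## 1 Introduction

An agent acting in an unknown MDP must spend part of its time on actions whose value it does not yet know. The regret measures the reward lost in this way. Optimistic algorithms control it by planning in the most favorable model that the observations allow.

The UCRL2 algorithm [10] describes the plausible models by $L^1$ balls. Filippi, Cappé and Garivier [6] use Kullback-Leibler (KL) balls instead. Their main theorem bounds the regret of KL-UCRL by $CDS\sqrt{AT\log(\log T/\delta)}$ with probability $1-\delta$, whereas the lower bound of [10] is of order $\sqrt{DSAT}$. Variance-aware analyses [7, 14] narrowed this gap, and [3, 17] closed it up to logarithms for large $T$.

The closest result to ours is due to Zamir, Zurek and Chen [16]. They obtain
$$\widetilde O\big(\sqrt{SA\,\mathrm{Var}_T}+\Gamma\,\mathrm{sp}(h^*)SA\big).$$
Here $\mathrm{Var}_T$ is the variance of the optimal value function summed along the learner's trajectory, $\mathrm{sp}(h^*)\le D$ is the span of the optimal bias, and $\Gamma\le S$ bounds the number of successors of a state-action pair. For episodic MDPs, the logarithms were recently removed from the leading term of the expected regret [15].

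These guarantees have two weaknesses. First, $\mathrm{Var}_T$ includes the noise of every policy that the agent tries. It can be of order $DT$ even when the optimal policy earns a constant reward. Second, the lower-order terms multiply $\log(1/\delta)$ by further factors, so the bounds are not tight when $T$ is comparable to $DSA\log(1/\delta)$.

We address the first weakness with a risk-averse algorithm, RA-UCRL. Its leading regret term is $\sigma\sqrt{SAT\log(1/\delta)}$, where $\sigma^2$ bounds the asymptotic variance of a single optimal policy. This term involves neither $D$, nor the other policies, nor any logarithm of $T$. The algorithm must be tuned with $\sigma$, and we prove that this is unavoidable. We address the second weakness by enlarging the KL balls only on demand. The resulting bound has no additive term.

Several ingredients come from earlier work. Exponential utility in MDPs goes back to [9], span truncation to [8], and bonuses of order $1/n$ appear in [13]. Our confidence levels follow the idea of MOSS [1], adapted to variances as in [15]. Bounds that depend on the second moments of the comparator alone are known for prediction with expert advice [4]. Trade-offs between regret guarantees are studied for bandits in [12].

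Section 2 sets up the model and Section 3 describes the algorithms. Section 4 states the results and proves the upper bounds. Section 5 proves the lower bounds, and Section 6 discusses their scope. Technical proofs are in the appendices.

## 2 Markov Decision Process

Let $\mathbf M$ be a communicating MDP with state space $\mathcal X$. At time $t$ the agent plays the pair $e_t=(X_t,A_t)$. Playing $e=(x,a)$ produces a reward $R\in[0,1]$ with mean $r_e$ and a next state $X'$ with law $P_e$. We write $P_ef$ and $\mathrm{Var}_e(f)$ for the mean and variance of $f(X')$.

Throughout, $D\ge1$ is an upper bound on the diameter, that is, on the least expected time needed to go from any state to any other. The integer $\Gamma$ bounds the support size of every $P_e$, and $\Gamma=S$ is always allowed.

The optimal average reward $\rho^*$ and a bias vector $h^*$ satisfy
$$\Delta_e:=\rho^*+h^*(x)-r_e-P_eh^*\ge0,\qquad \min_a\Delta_{(x,a)}=0,$$
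and $\mathrm{sp}(h^*)\le D$ [2]. The regret is $\mathrm{Regret}_T=\sum_{t\le T}(\rho^*-R_t)$.

An *occupation measure* is a probability $\mu$ on pairs such that $\sum_e\mu_e(P_ef-f(x))=0$ for all $f$. Its average reward is $\rho^*-\sum_e\mu_e\Delta_e$. Let $v_e$ be the variance of $R+h^*(X')$ at $e$, and define
$$\sigma^2(\mathbf M)=\min\Big\{\sum_e\mu_ev_e:\ \mu\text{ is an occupation measure},\ \sum_e\mu_e\Delta_e=0\Big\}.$$
This is the smallest variance in the central limit theorem for the total reward of an optimal policy, started in one of its recurrent classes.

One always has $\sigma^2(\mathbf M)\le2D$. Indeed, center $h^*$ so that $|h^*|\le D/2$. For an optimal $\mu$,
$$\sum_e\mu_e\mathrm{Var}_e(h^*)\le\sum_e\mu_e\,\mathbb E_e\big(h^*(X')-h^*(x)\big)^2=2\sum_e\mu_eh^*(x)(r_e-\rho^*)\le D/2,$$
and $v_e\le\frac12+2\mathrm{Var}_e(h^*)$.

We fix $T\ge2$ and $\delta\in(0,1)$, and put $\ell=\log(10/\delta)$. The letters $c,C,C_1$ denote positive universal constants.

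Two standard inequalities are used. If $\xi_t$ are martingale differences with conditional variances $\mathrm{Var}_t$, and $\lambda>0$ satisfies $|\lambda\xi_t|\le1$, then
$$\mathbb P\Big(\sum_t\xi_t>\lambda\sum_t\mathrm{Var}_t+y/\lambda\Big)\le e^{-y}.\tag{1}$$
If $\hat p$ is the empirical law of $n$ independent draws from a law $p$ with at most $k$ atoms, the method of types [5] gives
$$\mathbb P\big(n\,KL(\hat p,p)>y\big)\le(n+1)^ke^{-y}.\tag{2}$$

## 3 The algorithms

### 3.1 The RA-UCRL algorithm

The algorithm has a risk parameter $\beta\in[1/T,1/(200D)]$. Let $\theta_j=2^j\beta$ for $0\le j\le J$, where $J$ is the largest integer with $\theta_J\le1/(200D)$. Set
$$c_j=\frac{64(\ell+j)}{\theta_j},\qquad B=\Gamma\log(T+1)+\log(SAT)+\ell .$$

For a pair $e$ that has been played, let $n$ be the largest power of two not exceeding its count. Let $(R_i,X_i')_{i\le n}$ be its first $n$ outcomes, and define
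$$E_\theta(V)=\frac1\theta\log\Big(\frac1n\sum_{i\le n}e^{\theta(R_i+V(X'_i))}\Big).$$
For $\theta>0$, this is the largest mean of $R+V(X')$ over reweightings of the sample, with a KL penalty of weight $1/\theta$. For $\theta<0$, it is the corresponding smallest mean. The *index* of $e$ is
$$Q_e(V)=\min\Big\{1+\max V,\ \ E_{-\beta}(V)+\frac{c_0+450DB}{n},\ \ \min_{j\le J}\Big(E_{\theta_j}(V)+\frac{c_j+450DB}{n}\Big)\Big\}.\tag{3}$$
For a pair never played, $n=0$ and $Q_e(V)=1+\max V$.

With $\mathcal TV(x)=\max_aQ_{(x,a)}(V)$, the extended optimality equations are
$$V(x)=\min\{\mathcal TV(x)-g,\ 2D\}\quad\text{for all }x,\qquad g=\min_y\mathcal TV(y).\tag{4}$$
They have a solution in $[0,2D]^{\mathcal X}$ by Brouwer's theorem. The indices are monotone in $V$ and commute with the addition of constants, as value iteration requires. Our analysis assumes that (4) is solved exactly.

**Algorithm 1 (RA-UCRL).**

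1. Begin an episode at time 1, and whenever the count of a pair reaches $1,2,4,\dots$
2. At the beginning of the episode, compute a solution $(g,V)$ of (4).
3. During the episode, in state $x$, play an action maximizing $Q_{(x,a)}(V)$.

### 3.2 KL-UCRL with radii enlarged on demand

Put
$$\ell'=\ell+\Gamma\log^2T,\qquad N_b=SA(2+\log_2T)^2,\qquad B_0=2\Gamma\log(T+1)+\log N_b .$$
Stage $j\ge0$ covers the times $2^j\le t<2^{j+1}$ and has step size $\varepsilon_j=\sqrt{DSA\ell'/2^j}$. Only one number $U$, initially equal to 1, is kept from one stage to the next. It serves as an upper bound on $\rho^*$.

For estimation, each reward is replaced by a Bernoulli draw with that mean. The outcomes of $e$ then have a law $p_e$ on $\{0,1\}\times\mathcal X$. Within a stage, they are cut into consecutive blocks of sizes $1,1,2,4,\dots$

Let $\hat p_e$ and $m_e$ be the empirical law and the size of the last completed block of $e$. Define
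$$\mathcal C_e=\{q:\ m_e\,KL(\hat p_e,q)\le B_0+w_e\},$$
where the counter $w_e$ is reset to zero whenever $e$ completes a block. Before the first block is completed, $\mathcal C_e$ contains all laws.

**Algorithm 2.** Begin an episode at the start of each stage and whenever a block is completed. Then proceed as follows.

1. Put $g=U-\varepsilon_j$. Look for $V\in[0,D]^{\mathcal X}$ and a policy $\pi$ such that
$$g+V(x)\le\max_{q\in\mathcal C_{(x,\pi(x))}}\sum_{i,y}q(i,y)\,(i+V(y))\qquad\text{for all }x.$$
2. If they exist, follow $\pi$ during the episode.
3. Otherwise *tick*: add 1 to every $w_e$. If more than $2\ell+9$ ticks have occurred in this stage with the present value of $U$, replace $U$ by $U-\varepsilon_j$. Return to Step 1.

The inner maximum is the linear problem over a KL ball solved in [6]. The loop terminates, because $V=0$ works as soon as $g\le0$.

## 4 Regret bounds

### 4.1 Theoretical results

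**Theorem 1.** *Fix any occupation measure $\mu$. With probability at least $1-\delta$, RA-UCRL satisfies*
$$\mathrm{Regret}_T\le C\Big(T\sum_e\mu_e(\Delta_e+\beta v_e)+\frac{SA\ell}{\beta}+DSA(\Gamma\log T+\ell)\log T\Big).$$
*In particular, suppose that $\sigma^2(\mathbf M)\le\sigma^2\le2D$, and take $\beta=\min\{1/(200D),\sqrt{SA\ell/(\sigma^2T)}\}$. Then, with probability at least $1-\delta$,*
$$\mathrm{Regret}_T\le C\Big(\sigma\sqrt{SAT\ell}+DSA(\Gamma\log T+\ell)\log T\Big).$$

This $\beta$ is admissible when $T\ge200D$. For smaller $T$, the last bound holds for any algorithm.

**Theorem 2.** *With probability at least $1-\delta$, Algorithm 2 satisfies*
$$\mathrm{Regret}_T\le C\sqrt{DSAT\,(\ell+\Gamma\log^2T)}.$$

For the converse, let $\mathfrak M(\sigma)$ be the class of MDPs with $S$ states, $A$ actions, diameter at most $D$, at most two successors per pair, and $\sigma(\mathbf M)\le\sigma$.

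**Theorem 3.** *There is a universal $\delta_0>0$ with the following property. Let $S\ge4$, $A\ge2$, $D\ge6(1+\lceil\log_AS\rceil)$, $\sigma^2\le2D$ and $\delta\le\delta_0$. Consider any algorithm.*

*(a) On some MDP of $\mathfrak M(0)$, its regret is at least $c\min\{T,DSA\ell\}$ with probability greater than $\delta$.*

*(b) Let $DSA\ell\le R_0\le\sigma\sqrt{SAT\ell}$. Suppose that, on each MDP of $\mathfrak M(0)$, its regret is at most $R_0$ with probability at least $3/4$. Then, on some MDP of $\mathfrak M(\sigma)$, its regret is at least $c\sigma^2SAT\ell/R_0$ with probability greater than $\delta$.*

Theorem 3 has three consequences.

- **Theorem 1 has the optimal leading term.** No algorithm can guarantee less than $c\min\{T,\sigma\sqrt{SAT\ell}\}$ on $\mathfrak M(\sigma)$ at level $\delta$. Use (a) if $\sigma\sqrt{SAT\ell}<DSA\ell$, and otherwise use (b) with $R_0=\sigma\sqrt{SAT\ell}$.
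- **Theorem 2 is optimal at every horizon when $\ell\ge\Gamma\log^2T$.** Take $\sigma^2=2D$ above. In this regime, for $\Gamma\ge2$, the minimax regret at level $\delta$ is $\Theta(\min\{T,\sqrt{DSAT\ell}\})$.
- **Theorem 1 cannot come from a finer analysis of a minimax algorithm.** Suppose an algorithm guarantees $\Lambda\sqrt{DSAT\ell}$ at level $\delta$ on all MDPs of diameter at most $D$, with $\Lambda\ge1$ and $T\ge C\Lambda^2DSA\ell$. By (b), with probability at least $1/4$, it loses $c\sqrt{DSAT\ell}/\Lambda$ on some MDP with $\sigma(\mathbf M)=0$. For large $T$ this covers [3, 16, 17], with $\Lambda$ polylogarithmic. On the same MDP, RA-UCRL tuned for $\sigma=0$ has regret polylogarithmic in $T$.

### 4.2 Proof of Theorem 1

In both upper bounds we assume $SA\le T$, since otherwise $\mathrm{Regret}_T\le T$ suffices. We regard the successive outcomes of each pair as an i.i.d. sequence drawn in advance.

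The proof uses three propositions, established in the appendices. The first turns an inequality with a variance error into a drift inequality.

**Proposition 1.** *Let $0<\eta\le1/(24D)$. For $u:\mathcal X\to[0,3D]$ and $e=(x,a)$, put $\varphi=u+2\eta u^2$ and*
$$\mathcal D_e(u)=P_e\varphi-\varphi(x)-\tfrac\eta2\mathrm{Var}_e(u).$$

*(a) If $u(x)\le P_eu+\eta\mathrm{Var}_e(u)+b$ for a real number $b$, then $\mathcal D_e(u)+\kappa b\ge0$ for some $\kappa\in[1,1+12\eta D]\subset[1,3/2]$.*

*(b) Over a fixed time interval, let $u_t$ be chosen before transition $t$ and change at most $m$ times. With probability at least $1-e^{-y}$,*
$$\sum_t\mathcal D_{e_t}(u_t)\le4D(m+1)+5y/\eta .$$

For the rest of this subsection, $\eta=1/(24D)$. The second proposition shows that optimism is needed only on average under $\mu$.

**Proposition 2.** *Suppose that there are numbers $s_e\ge0$ such that, for all $e$ and all $V\in[0,2D]^{\mathcal X}$,*
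$$P_eV-\eta\mathrm{Var}_e(V)\le Q_e(V)\le1+\max V,\tag{5}$$
$$Q_e(V)\ge r_e+P_eV-\eta\mathrm{Var}_e(V-h^*)-s_e.\tag{6}$$
*Then every solution of (4) satisfies $g+V=\mathcal TV$ and $\rho^*-g\le\frac32\sum_e\mu_e(\Delta_e+s_e)$.*

The third shows that the index is almost optimistic while still charging each pair for its variance.

**Proposition 3.** *With probability at least $1-8e^{-\ell}$, there are nonnegative numbers $s_e$ and $b_e(n)$ with the following properties. For all $e$, all $n\in\{0,1,2,4,\dots\}$ with $n\le T$, and all $V\in[0,2D]^{\mathcal X}$, the index (3) satisfies (5), (6) and*
$$Q_e(V)\le r_e+P_eV+\eta\mathrm{Var}_e(V-h^*)-\frac{\beta v_e}{64}+b_e(n).\tag{7}$$
*Moreover,*
$$\sum_e\mu_es_e\le8\beta\sum_e\mu_ev_e,\qquad\sum_{e,n}\max(n,1)\,b_e(n)\le C\Big(\frac{SA\ell}\beta+DSAB\log T\Big).$$

We work on this event. By Proposition 2, in every episode $g+V=\mathcal TV$ and
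$$\rho^*-g\le\varepsilon:=12\sum_e\mu_e(\Delta_e+\beta v_e).$$

At time $t$, let $u_t=V-h^*-\min(V-h^*)$, which takes values in $[0,3D]$. Let $b_t$ be the current value of $b_{e_t}(n)$. Since $e_t$ is greedy, (7) and the definition of $\Delta_e$ give
$$u_t(X_t)\le P_{e_t}u_t+\eta\mathrm{Var}_{e_t}(u_t)+(b_t+\varepsilon)-\Big(\Delta_{e_t}+\frac{\beta v_{e_t}}{64}\Big).$$
Proposition 1(a) then yields
$$\Delta_{e_t}+\frac{\beta v_{e_t}}{64}\le\tfrac32(b_t+\varepsilon)+\mathcal D_{e_t}(u_t).$$

A pair is played at most $\max(n,1)$ times while its sample size is $n$. There are at most $1+SA(1+\log_2T)$ episodes. Summing over $t$ and applying Proposition 1(b) with $y=\ell$, we obtain
$$\sum_{t\le T}\Big(\Delta_{e_t}+\frac{\beta v_{e_t}}{64}\Big)\le C\Big(\varepsilon T+\frac{SA\ell}\beta+DSAB\log T\Big).\tag{8}$$

Finally, let $\zeta_t=R_t+h^*(X_{t+1})-r_{e_t}-P_{e_t}h^*$. Then
$$\mathrm{Regret}_T=\sum_{t\le T}(\Delta_{e_t}-\zeta_t)+h^*(X_{T+1})-h^*(X_1).$$
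By (1), with probability at least $1-e^{-\ell}$, we have $-\sum_t\zeta_t\le\frac\beta{64}\sum_tv_{e_t}+64\ell/\beta$. Combine this with (8) and with $B\le C(\Gamma\log T+\ell)$. The total failure probability is at most $10e^{-\ell}=\delta$. For the second bound, take $\mu$ attaining $\sigma^2(\mathbf M)$. ∎

### 4.3 Proof of Theorem 2

**The number $U$ remains above $\rho^*$.** Draw in advance all blocks of size at most $T$, for all pairs and stages. They are independent, and there are at most $N_b$ of them. For a block $b$ of the pair $e$, with size $m_b$ and empirical law $\hat p_b$, let
$$z_b=\big\lceil\big(m_bKL(\hat p_b,p_e)-B_0\big)_+\big\rceil .$$
By (2), $\mathbb P(z_b\ge i)\le e^{1-i}/N_b$ for $i\ge1$, so $\mathbb Ee^{z_b/2}\le1+4.2/N_b$. Hence, with probability at least $1-e^{-\ell}$,
$$\sum_bz_b\le2\ell+9.\tag{9}$$

Suppose that a tick occurs while $g\le\rho^*$. Some ball then excludes the true law, since otherwise a translate of $h^*$ would pass Step 1. Thus $w_e<z_b$ for the current block $b$ of some pair $e$. A block can play this role at most $z_b$ times. By (9), at most $2\ell+9$ ticks ever occur with $g\le\rho^*$. So $U$ is lowered only to values above $\rho^*$.

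**The loss in one stage.** Write $n=2^j$ and $\varepsilon=\varepsilon_j$, and assume $\varepsilon\le1$. Let $k$ be the number of times that $U$ is lowered in the stage. The stage contains at most $(k+1)(2\ell+10)$ ticks.

Let $q_t$ be the maximizer of Step 1 for the pair $e_t$, and put $H_t^2=\sum(\sqrt{q_t}-\sqrt{p_{e_t}})^2$. If $b$ is the current block of $e_t$, then
$$H_t^2\le2KL(\hat p_b,q_t)+2KL(\hat p_b,p_{e_t})\le\frac{2(2B_0+w_{e_t}+z_b)}{m_b}.$$
The first play of a pair has $H_t^2\le2$, and each block is used for at most $2m_b$ plays. For a fixed pair, the maxima of $w_e$ over its successive blocks add up to at most the number of ticks. Therefore
$$\sum_tH_t^2\le C(k+1)SA\ell'.\tag{10}$$

Let $Y(i,y)=i+V(y)$, centered under $p=p_{e_t}$, so that $|Y|\le2D$. Write $q-p=(\sqrt q-\sqrt p)^2+2\sqrt p(\sqrt q-\sqrt p)$. For $\eta\le1/(24D)$, this gives
$$(q_t-p)Y\le2DH_t^2+2H_t\sqrt{\mathrm{Var}_p(Y)}\le\eta\mathrm{Var}_{e_t}(V)+\eta+3H_t^2/\eta .$$
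Proposition 1(a) therefore applies to $u=V$, with $b=r_{e_t}-g_t+\eta+3H_t^2/\eta$. Since $r_{e_t}-g_t\le2$,
$$g_t-r_{e_t}\le26\eta D+5H_t^2/\eta+\mathcal D_{e_t}(V).$$
Sum over the stage, using (10) and Proposition 1(b) with $y=\ell+\log(1+\log_2T)$. For some $C_1\ge1$,
$$\sum_t(g_t-r_{e_t})\le C_1\big(\eta Dn+(k+1)SA\ell'/\eta\big).$$

Call the stage *late* if $\varepsilon\le1/(48C_1)$. In a late stage we may take the deterministic value $\eta=2C_1\varepsilon/D$, and we get
$$\sum_t(g_t-r_{e_t})\le C\varepsilon n+k\varepsilon n/2.\tag{11}$$

**Summing the stages.** After $t$ steps, let $\Psi=tU-\sum_{s\le t}r_{e_s}$. A late stage is preceded by $n-1\ge n/2$ steps. Its $k$ reductions of $U$ lower the contribution of those steps to $\Psi$ by at least $k\varepsilon n/2$, which cancels the last term of (11). Since $U=g_t+\varepsilon$ at time $t$, the stage increases $\Psi$ by at most $C\varepsilon n$.

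The other stages come first and contribute at most $\min\{T,CDSA\ell'\}$. Summing the geometric series gives
$$T\rho^*-\sum_{t\le T}r_{e_t}\le\Psi\le C\sqrt{DSAT\ell'}.$$
By the Azuma-Hoeffding inequality, $\sum_t(r_{e_t}-R_t)\le\sqrt{T\ell/2}$ with probability at least $1-e^{-\ell}$. The total failure probability is at most $3e^{-\ell}$. ∎

## 5 Hard environments

We now prove Theorem 3, using trees as in [10]. Fill an $A$-ary tree level by level. Action $a$ moves to the $a$-th child when it exists. Otherwise the pair is called *terminal*.

Let $d$ be the number of levels and let $H=D/6$, so that $d\le H$. Terminal pairs lie on the last two levels. The agent starts at the root.

**Proof of (a).** Use $S-1$ nodes with reward 0 and one goal state. At the goal, one action stays there with reward 1, and the others return to the root with reward 0. There are $k\ge SA/4$ terminal pairs, and they return to the root. One of them, $e$, goes to the goal instead with probability $p=d/(2H)$. This MDP belongs to $\mathfrak M(0)$ and has $\rho^*=1$.

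Let $T'=\min\{T,\lfloor Hk\ell/4\rfloor\}$, and let $N_e$ count the plays of $e$ up to time $T'$. Let $\mathbb E_0$ refer to the environment with no special pair. Each terminal play takes at least $d/2$ steps, so $\mathbb E_0N_e\le2T'/(dk)$ for some $e$.

When this pair is the special one, the first $T'$ transitions miss the goal with probability
$$\mathbb E_0(1-p)^{N_e}\ge e^{-2p\,\mathbb E_0N_e}\ge e^{-\ell/2}>\delta .$$
On that event the regret is at least $T'$.

**Proof of (b).** Use $S-2$ nodes with reward $\frac12$, and two further states $+$ and $-$. Put
$$k=(S-2)(A-1)\ge\frac{SA}4,\qquad\alpha=\frac{\sigma}{\sqrt{8D}},\qquad\varepsilon=\frac{\alpha^2Hk\ell}{600R_0},\qquad\gamma=\frac{3\varepsilon}\alpha .$$
The assumptions give $\varepsilon\le\alpha\le\frac12$ and $\gamma\le\frac14$.

In state $\pm$, every action pays $\frac12\pm\alpha$. It returns to the root with probability $1/H$, and stays otherwise. Turn one terminal pair into a self-loop paying $\frac12+\varepsilon$.

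In $\mathbf M_0$, the other $k$ terminal pairs go to $+$ or $-$ with equal probabilities. In $\mathbf M_e$, the pair $e$ goes to $+$ with probability $\frac12+\gamma$. All these MDPs have diameter at most $3(d+H)\le D$.

In $\mathbf M_0$ the self-loop is optimal, so $\mathbf M_0\in\mathfrak M(0)$. In $\mathbf M_e$ it is optimal to cycle through $e$, which gives $\rho^*\ge\frac12+\gamma\alpha=\frac12+3\varepsilon$. Over one such cycle, $\sum_t(R_t-\rho^*)$ has variance at most $8\alpha^2H^2$. This variance equals the expected sum of the $v_{e_t}$ over the cycle, whose mean length is at least $H$. Hence $\sigma^2(\mathbf M_e)\le8\alpha^2H\le\sigma^2$.

Under $\mathbf M_0$, let $Z_n$ be the regret of the first $n$ complete sojourns in $\{+,-\}$. Its increments are i.i.d., with mean $\varepsilon H$ and variance at most $4\alpha^2H^2$. Kingman's inequality [11] states that a random walk with step mean $-m<0$ and step variance $s^2$ has expected supremum at most $s^2/(2m)$. Thus, with probability at least $3/4$,
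$$Z_n\ge n\varepsilon H/2-16\alpha^2H/\varepsilon\qquad\text{for all }n\ge0.$$

Let $N$ be the number of plays of the $k$ terminal pairs up to time $T$. Steps in the tree have nonnegative regret. Hence $\mathrm{Regret}_T\ge\min(Z_{N-1},Z_N)$, with $Z_{-1}=0$. By the hypothesis on the algorithm, the event
$$\mathcal E=\Big\{N\le n_1,\ \ \sum_{t\le T}R_t\le\big(\tfrac12+\varepsilon\big)T+\frac{16\alpha^2H}\varepsilon\Big\},\qquad n_1=1+\frac{2R_0}{\varepsilon H}+\frac{32\alpha^2}{\varepsilon^2},$$
satisfies $\mathbb P_0(\mathcal E)\ge\frac12$.

Stop the trajectory at time $T$, or just before the outcome of terminal play number $\lfloor n_1\rfloor+1$ if that comes first. The stopped trajectory determines $\mathcal E$. Each play of $e$ contributes at most $4\gamma^2$ to the divergence between its laws under $\mathbf M_0$ and $\mathbf M_e$. For some $e$, this divergence is therefore at most
$$4\gamma^2n_1/k\le0.12\,\ell+600 .$$
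It is also at least $\mathbb P_0(\mathcal E)\log(1/\mathbb P_e(\mathcal E))-\log2$. For $\delta_0$ small enough, it follows that $\mathbb P_e(\mathcal E)\ge e^{-\ell/2}>\delta$.

Since $R_0^2\le\sigma^2SAT\ell$, we have $\varepsilon^2T\ge c\ell\alpha^2H\ge16\alpha^2H$ for $\delta_0$ small enough. On $\mathcal E$, the regret in $\mathbf M_e$ is thus at least
$$2\varepsilon T-16\alpha^2H/\varepsilon\ \ge\ \varepsilon T\ \ge\ c\sigma^2SAT\ell/R_0 .\qquad∎$$

## 6 Discussion

### Noisy competitors

An ordinary optimistic index gives a noisy pair a larger bonus. The risk-averse term of (3) does the opposite once the pair has about $\ell/(\beta^2v_e)$ samples. Exploring a pair then costs about $\ell/\beta$, whatever its variance. The price is a bias of order $\beta\sigma^2$ per step against the optimal policy.

The SixArms benchmark used in [6] has $\sigma(\mathbf M)=0$, because its optimal policy ends in a loop with a deterministic reward. On all such MDPs, Theorem 1 gives regret polylogarithmic in $T$ with no dependence on a gap between policies.

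### Prior knowledge

As $\beta$ varies, Theorem 1 gives about $SA\ell/\beta$ on $\mathfrak M(0)$ and about $\beta\sigma^2T+SA\ell/\beta$ on $\mathfrak M(\sigma)$. Theorem 3(b) shows that this trade-off is optimal, up to constants and the additive term. In particular, no algorithm adapts to $\sigma$.

One may still run RA-UCRL with no more inputs than KL-UCRL. Take $\Gamma=S$, use $D_0=\sqrt{T/(SA)}\big/\big((S\log T+\ell)\log T\big)$ in place of $D$, and tune $\beta$ for $\sigma=1$. Apply Theorem 1 when $D\le D_0$, and the trivial bound $T$ otherwise. With probability at least $1-\delta$,
$$\mathrm{Regret}_T\le C\Big(\big(1+\sigma^2(\mathbf M)\big)\sqrt{SAT\ell}+D^2SA(S\log T+\ell)^2\log^2T\Big).$$

### Remaining gap

The additive term of Theorem 1 exceeds the lower bound $DSA\ell$ by a factor of order at most $\Gamma\log^2T$. Theorem 2 removes this factor only for the worst-case variance and at high confidence. We do not determine the exact order of the regret at short horizons for fixed $\delta$.

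## Appendix A. Drift inequalities and the extended optimality equations

**Proof of Proposition 1.** Let $f(z)=z+2\eta z^2$ and $\kappa=f'(u(x))$. By convexity,
$$\varphi(x)\le f(P_eu)+\kappa\,(u(x)-P_eu)\le f(P_eu)+\tfrac32\eta\mathrm{Var}_e(u)+\kappa b .$$
Since $P_e\varphi=f(P_eu)+2\eta\mathrm{Var}_e(u)$, this proves (a).

For (b), note that $0\le\varphi\le4D$ and $\mathrm{Var}_e(\varphi)\le\frac94\mathrm{Var}_e(u)$. The terms $\varphi_t(X_{t+1})-\varphi_t(X_t)$ telescope to at most $4D(m+1)$. Apply (1) with $\lambda=2\eta/9$ to the martingale differences $P_{e_t}\varphi_t-\varphi_t(X_{t+1})$. ∎

**Proof of Proposition 2.** Evaluating (4) at a maximizer of $V$ and using (5) gives $g\le1$.

Let $u=\max V-V$. If $u(x)>0$, the truncation is inactive at $x$. Then (5) gives $u(x)\le P_eu+\eta\mathrm{Var}_e(u)+1$ for every action at $x$, and Proposition 1(a) gives $\varphi(x)\le P_e\varphi+\frac32$.

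Follow a policy that reaches $\{u=0\}$ in expected time at most $D$. Optional stopping yields $u\le\varphi\le3D/2$. As $\min V=0$, we obtain $\max V<2D$. The truncation is therefore inactive everywhere, and $g+V=\mathcal TV$.

Now let $u=\max(V-h^*)-(V-h^*)$. Since $g+V(x)\ge Q_e(V)$, inequality (6) gives, for every $e$,
$$u(x)\le P_eu+\eta\mathrm{Var}_e(u)+g-\rho^*+\Delta_e+s_e .$$
Apply Proposition 1(a) and average under $\mu$. Since $\sum_e\mu_e\mathcal D_e(u)\le0$, we get
$$\sum_e\mu_e\kappa_e\,(g-\rho^*+\Delta_e+s_e)\ge0$$
with every $\kappa_e\in[1,\frac32]$. The claim follows. ∎

## Appendix B. Properties of the index

We prove Proposition 3. For $n=0$, all inequalities hold with $b_e(0)=4D$. Let $n\ge1$, and drop the subscript $e$ when the pair is fixed.

The variables $\zeta_i=R_i+h^*(X_i')-r-Ph^*$ are i.i.d. and centered. They have variance $v$ and range at most $2D$. Let $\hat m$ and $\hat v$ be the empirical mean and variance of the first $n$ of them. Hats denote empirical quantities throughout.

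**Step 1: uniform deviations.** With probability at least $1-6e^{-\ell}$, the following hold for all pairs and all powers of two $n\le T$:
$$KL(\hat P,P)\le\frac Bn,\qquad n\hat m\le\sqrt{2nvB}+DB,\qquad\frac v2-\frac{6D^2B}n\le\hat v\le2v+\frac{4D^2B}n.\tag{12}$$
The first is (2), and the second is Bernstein's inequality. The third combines the two multiplicative Chernoff bounds for $\zeta_i^2\in[0,4D^2]$ with Hoeffding's bound $\hat m^2\le2D^2B/n$.

Let $W$ have span at most $3D$. Apply the inequality $\hat Pf\le\log Pe^f+KL(\hat P,P)$ to $f=\pm(W-PW)/(48D)$ and to $f=(W-PW)^2/(9D^2)$. This gives
$$|(\hat P-P)W|\le\frac{\mathrm{Var}(W)}{48D}+\frac{48DB}n,\qquad\widehat{\mathrm{Var}}(W)\le2\mathrm{Var}(W)+\frac{9D^2B}n .$$
Since $\theta_J\le1/(200D)$, it follows that
$$|(\hat P-P)W|+2\theta_J\widehat{\mathrm{Var}}(W)\le\omega(W):=\eta\mathrm{Var}(W)+\frac{50DB}n.\tag{13}$$

**Step 2: expansion of the index.** Put $Y=R+V(X')$ and $W=V-h^*$. For $|\theta|\le\theta_J$, exponential tilting by $\theta Y$ changes the variance of $Y$ by a factor between $\frac12$ and 2. Hence $E_\theta(V)-\hat{\mathbb E}Y$ lies between $\theta\widehat{\mathrm{Var}}(Y)/4$ and $\theta\widehat{\mathrm{Var}}(Y)$. Moreover,
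$$\hat{\mathbb E}Y=r+PV+\hat m+(\hat P-P)W,\qquad\frac{\hat v}2-\widehat{\mathrm{Var}}(W)\le\widehat{\mathrm{Var}}(Y)\le2\hat v+2\widehat{\mathrm{Var}}(W).$$
With (13), we obtain
$$\begin{aligned}\hat m+\theta_j\hat v/8-\omega(W)&\le E_{\theta_j}(V)-r-PV\le\hat m+2\theta_j\hat v+\omega(W),\\ \hat m-2\beta\hat v-\omega(W)&\le E_{-\beta}(V)-r-PV\le\hat m-\beta\hat v/8+\omega(W).\end{aligned}\tag{14}$$

Rewards are nonnegative, so we also have
$$E_{\theta_j}(V)\ge E_{-\beta}(V)\ge\hat PV-\beta\widehat{\mathrm{Var}}(V)\ge PV-\omega(V).$$
This proves (5).

**Step 3: the lower bound (6).** For $j\le J$, define the events
$$F_j=\Big\{\forall n:\sum_{i\le n}(\zeta_i-2\beta\zeta_i^2+4\theta_jv)\ge-c_j-400DB\Big\},$$
$$G_j=\Big\{\forall n:\sum_{i\le n}\Big(\zeta_i+\frac{\theta_j}{16}\zeta_i^2\Big)\ge-\frac{c_j}2\Big\}.$$

The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $\mathbb Ee^{-\theta_j(\zeta-2\beta\zeta^2)}\le e^{4\theta_j^2v}$. The inequality $e^{-z-z^2}\le1-z$ for $|z|\le\frac12$ gives $\mathbb Ee^{-\lambda\zeta-\lambda^2\zeta^2}\le1$ for $\lambda=\theta_j/16$. By the maximal inequality for nonnegative supermartingales,
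$$\mathbb P(F_j^c)\le e^{-64(\ell+j)-400\theta_jDB},\qquad\mathbb P(G_j^c)\le e^{-2(\ell+j)}.$$

Let $I$ be the least $i\le J$ such that $F_i$ and all the $G_j$ with $j>i$ hold. Put $I=\infty$ if there is none. Since $\theta_J>1/(400D)$, we have $\mathbb P(I=\infty)\le e^{-B}$. So $I$ is finite for all pairs with probability at least $1-e^{-\ell}$.

For $i\le J$ we also have $\mathbb P(I>i)\le e^{-2(\ell+i)}$. This gives $\mathbb E[2^I\mathbf 1_{1\le I\le J}]\le3e^{-2\ell}$. Set $s_e=4\cdot2^{I_e}\beta v_e$. By Markov's inequality, $\sum_e\mu_es_e\le8\beta\sum_e\mu_ev_e$ outside a further event of probability at most $3e^{-2\ell}$.

We now check (6) for each term of (3). It is clear for $1+\max V$.

Consider the term with exponent $-\beta$ and those with $j\le I$. The sequence $c_j$ is nonincreasing, so (14) and $F_I$ show that these terms are at least $r+PV-\eta\mathrm{Var}(W)-s_e$.

For $j>I$, it suffices by (14) to show that $\hat m+\theta_j\hat v/8+c_j/n\ge0$. This is clear if $\hat m\ge0$. If $\hat m<0$, then $-\theta_j\hat m^2/8\ge\hat m$, and $G_j$ gives
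$$\hat m+\frac{\theta_j\hat v}8\ge\frac2n\sum_{i\le n}\Big(\zeta_i+\frac{\theta_j}{16}\zeta_i^2\Big)\ge-\frac{c_j}n .$$

**Step 4: the upper bound (7).** By (12) and (14), inequality (7) holds with
$$b(n)=\Big(\hat m-\frac{\beta v}{64}\Big)_++d_n+\frac{CDB}n,$$
where
$$d_n=\Big(\frac{\beta v}{32}+\min\Big\{\frac{c_0}n-\frac{\beta v}{16},\ \min_{j\le J}\Big(4\theta_jv+\frac{c_j}n\Big)\Big\}\Big)_+ .$$
It remains to sum $nb(n)$ over the powers of two $n\le T$.

Let $n_0=2048\,\ell/(\beta^2v)$, which is infinite if $v=0$. Then $d_n=0$ for $n\ge n_0$. For $n<n_0$, take the largest $j\le J$ with $4^j\le n_0/n$. We have
$$nd_n\le5n\theta_jv+c_j,\qquad n\theta_jv\le C(\ell/\beta)\sqrt{n/n_0}.$$
If $j<J$, then $c_j\le C(\ell/\beta)(n/n_0)^{1/4}$. If $j=J$, then $c_j\le CDB$, because $J\le\log_2T$. Therefore
$$\sum_nnd_n\le C(\ell/\beta+DB\log T).$$

The first term of $b(n)$ vanishes if $v=0$, and we then set $\chi=0$. Otherwise, put $t_n=n\beta^2v$. Let $\chi$ be the least $y\ge0$ such that
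$$n\hat m\le\sqrt{2nv(y+|\log t_n|)}+D(y+|\log t_n|)$$
for all powers of two $n\le T$. Bernstein's inequality gives
$$\mathbb P(\chi>y)\le e^{-y}\sum_ne^{-|\log t_n|}\le4e^{-y}.$$

Use the definition of $\chi$ when $\chi+|\log t_n|\le B$, and (12) otherwise. In both cases,
$$n\Big(\hat m-\frac{\beta v}{64}\Big)_+\le DB+\frac1\beta\Big(\sqrt{2t_n(\chi+|\log t_n|)}-\frac{t_n}{64}\Big)_+ .$$
The last bracket vanishes unless $t_n\le C(1+\chi)$. The $t_n$ form a geometric sequence, so these brackets sum to at most $C(1+\chi)$.

Finally, $\mathbb Ee^{\chi_e/2}\le5$ for every pair. By the inequalities of Jensen and Markov, $\sum_e\chi_e\le4SA\ell$ with probability at least $1-5e^{-2\ell}$. This gives the required bound on $\sum_{e,n}\max(n,1)b_e(n)$. The failure probabilities add up to at most $7e^{-\ell}+8e^{-2\ell}\le8e^{-\ell}$. ∎
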